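# A Short Proof of Particle Filter Convergence for Unbounded Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Schön and Ljung gave an $L^p$ error bound, $p\ge2$, for a particle filter applied to unbounded functions. Their filter regenerates its particles whenever the average likelihood falls below a threshold. We give a short, self-contained proof of this bound, valid for every number of particles. The threshold bounds the $p$-th moment of the weighted particles deterministically, and the error can be controlled through the first set of particles drawn, whether or not that set is kept. One induction over bounded functions is then enough.

**Keywords:** Particle filter, nonlinear filtering, unbounded functions, $L^p$-convergence

## 1 Introduction

This note simplifies the proof of the main result of Hu, Schön and Ljung [7, Theorem 4.3]; see also [8]. The question is how well a filter with $N$ particles approximates $E[\phi(X_t)|y_{1:t}]$ when $t$ is fixed and $\phi$ is unbounded. In the notation recalled below, their answer is that for $p\ge2$, $1\le r\le2$ and large $N$,

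$$E\left|(\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)\right|^p\le C_{t|t}\frac{\|\phi\|_{t,p}^p}{N^{p-p/r}},\tag{1}$$

where $\|\phi\|_{t,p}=\max\{1,(\pi_{s|s},|\phi|^p)^{1/p},\ s=0,\dots,t\}$ and $C_{t|t}$ is independent of $N$.

The proof in [7] develops the argument for $p=4$ in [6], which was extended to other importance distributions in [10, 11]. It uses a Rosenthal type inequality, a comparison of the particle laws before and after regeneration, and two coupled inductions, one for the error and one for the empirical moments. Other results on unbounded functions, such as the almost sure convergence in [2] and the time-uniform bounds under Lyapunov conditions in [4], concern algorithms without regeneration.

The note contributes the following.

- A proof of (1) for all $N\ge1$ that needs no Rosenthal inequality, no information on the law of the regenerated particles and no induction for moments. Its only auxiliary result is an elementary sampling lemma, proved in full. See Theorem 4.1.
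- A supplement showing that, for large $N$, the constant $C_{t|t}$ can also be taken independent of $\phi$, unlike the constant constructed in [7]. See Theorem 4.2.

Several ingredients are borrowed. The four-step induction is the usual one for bounded functions [1], and centering the function in the Bayes ratio is standard [3]. So is splitting a ratio according to whether its denominator is small; a recent instance is [4, Proposition 6.3]. The use of the threshold to bound denominators, and of unmodified particles for comparison, comes from [6, 7]. The simplification here is to make that comparison pathwise, using the deterministic bound (11).

Sections 2 and 3 describe the model and the algorithm, Section 4 contains the convergence results, and Section 5 concludes.

## 2 Model and Optimal Filter

The state $X_t\in\mathbb R^{n_x}$ is a Markov chain with initial law $\pi_{0|0}=\pi_0$ and transition kernel $K(dx'|x)$. Given the states, the observations $Y_t$ are independent with densities $\rho(\cdot|X_t)$. We fix an observation record and write $\rho_t(x)=\rho(y_t|x)$. Expectations of particle quantities thus refer only to the randomness of the algorithm.

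All functions are Borel measurable. For a function $f$, a signed measure $\nu$ and a random variable $Z$, put

$$(\nu,f)=\int f\,d\nu,\quad Kf(x)=\int f(x')K(dx'|x),\quad \|f\|=\sup_x|f(x)|,\quad \|Z\|_p=(E|Z|^p)^{1/p}.$$

The conditional laws $\pi_{t|s}$ of $X_t$ given $y_{1:s}$ satisfy

$$(\pi_{t|t-1},f)=(\pi_{t-1|t-1},Kf),\qquad(\pi_{t|t},f)=\frac{(\pi_{t|t-1},\rho_tf)}{z_t},\qquad z_t=(\pi_{t|t-1},\rho_t).\tag{2}$$

## 3 The Particle Filter

Fix thresholds $\gamma_t\in(0,z_t)$ and a doubly stochastic $N\times N$ matrix $(\alpha^i_j)$. The identity matrix gives the sampling rule of the bootstrap filter [5]. We call an $N$-tuple of particles a *cloud*. The algorithm of [7] is as follows.

**(0)** Draw $x_0^1,\dots,x_0^N$ independently from $\pi_0$. Their empirical measure is $\pi^N_{0|0}$.

**(1a)** At time $t\ge1$, given the past, draw independently $\bar x_t^i\sim\sum_j\alpha^i_jK(\cdot|x^j_{t-1})$, $i=1,\dots,N$. This is the *first cloud*, with empirical measure $\bar\pi^N_{t|t-1}$. Since $\sum_i\alpha^i_j=1$, the average of the sampling laws is given by

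$$\frac1N\sum_{i,j}\alpha^i_jKf(x^j_{t-1})=(\pi^N_{t-1|t-1},Kf).\tag{3}$$

**(1b)** Starting with this cloud, and repeating the draw if necessary, keep the earliest cloud whose empirical measure $\tilde\pi^N_{t|t-1}$ satisfies

$$(\tilde\pi^N_{t|t-1},\rho_t)\ge\gamma_t.\tag{4}$$

**(2)** Define the weighted measure by $(\tilde\pi^N_{t|t},f)=(\tilde\pi^N_{t|t-1},\rho_tf)/(\tilde\pi^N_{t|t-1},\rho_t)$.

**(3)** Given everything so far, draw $x_t^1,\dots,x_t^N$ independently from $\tilde\pi^N_{t|t}$. Their empirical measure is $\pi^N_{t|t}$.

Let $R_t=\{(\bar\pi^N_{t|t-1},\rho_t)<\gamma_t\}$ be the event that the first cloud is rejected. We shall use only two facts about step (1b): inequality (4) holds, and $\tilde\pi^N_{t|t-1}=\bar\pi^N_{t|t-1}$ outside $R_t$.

**Remark 3.1** Contrary to [7, Proposition 3.1], step (1b) can fail to stop, however large $N$ is. Let $X_0$, $X_1-X_0$ and $Y_1-X_1$ be independent and uniform on $(0,4)$, $(0,1)$ and $(-2,2)$, and let $y_1=0$. With probability $2^{-N}$ all initial particles exceed 2, and then every cloud has likelihood zero.

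A convention is therefore needed to give (1) a meaning. When the conditional probability of acceptance is zero, we let (1b) return any fixed cloud satisfying (4). One exists because $\sup\rho_t\ge z_t>\gamma_t$. This changes nothing if the original algorithm stops almost surely. In general the two versions agree on the event that the original one completes time $t$, so our bounds also hold for its error restricted to that event.

Regeneration, and hence this convention, is rarely invoked.

**Proposition 3.1** *Under conditions H0 and H1 of Section 4.2, $P(R_t)=O(N^{-k})$ for every $k\ge1$.*

**Proof.** Combine (9) and (10) below, with $p=2k$. Their derivation does not use this proposition. □

## 4 Convergence to the Optimal Filter

### 4.1 An Auxiliary Lemma

The lemma is a form of the Marcinkiewicz–Zygmund inequality. We include the classical proof by symmetrization and Gaussian comparison (see [9] for these techniques). Put $b_p=2\|g\|_p/E|g|$, where $g$ is standard normal.

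**Lemma 4.1** *Let $p\ge2$. Given a $\sigma$-algebra $\mathcal G$, let $x^1,\dots,x^N$ be independent with laws $\nu_1,\dots,\nu_N$. Let $\nu^N$ be their empirical measure and $\nu=\frac1N\sum_i\nu_i$. If $E(\nu,|f|^p)<\infty$, then*

$$\|(\nu^N-\nu,f)\|_p\le\frac{b_p}{\sqrt N}\big[E(\nu,|f|^p)\big]^{1/p}.\tag{5}$$

**Proof.** It suffices to treat deterministic $\nu_i$, since the $p$-th power of that case can be applied conditionally and then averaged. Put $\xi_i=f(x^i)$. Take an independent copy $(\xi_i')$ of $(\xi_i)$ and, independently of both, independent standard normal variables $g_i$ with signs $\varepsilon_i$. Then

$$\begin{aligned}\Big\|\sum_i(\xi_i-E\xi_i)\Big\|_p&\le\Big\|\sum_i(\xi_i-\xi_i')\Big\|_p=\Big\|\sum_i\varepsilon_i(\xi_i-\xi_i')\Big\|_p\le2\Big\|\sum_i\varepsilon_i\xi_i\Big\|_p\\&\le\frac2{E|g|}\Big\|\sum_ig_i\xi_i\Big\|_p=b_p\Big\|\Big(\sum_i\xi_i^2\Big)^{1/2}\Big\|_p.\end{aligned}$$

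The steps use, in order, Jensen's inequality in $(\xi_i')$, the symmetry of $\xi_i-\xi_i'$, Minkowski's inequality, Jensen's inequality in $(|g_i|)$, and the normality of $\sum_ig_i\xi_i$ given $(\xi_i)$. Now divide by $N$ and use $(\frac1N\sum_i\xi_i^2)^{p/2}\le\frac1N\sum_i|\xi_i|^p$. □

For $t=0$, the lemma already gives (1). From now on $t\ge1$.

### 4.2 Convergence for Bounded and Unbounded Functions

We work under three conditions.

**H0.** $0<\gamma_s<z_s$ for $s=1,\dots,t$.

**H1.** $\|\rho_s\|<\infty$ for $s=1,\dots,t$.

**H2.** $\|\rho_t|\phi|^p\|<\infty$.

**Remark 4.1** In [7], H1 and H2 are written as $\rho<\infty$ and $|\phi|^p\rho<\infty$. These are bounds uniform in $x$: the proof there uses the supremum norms, and Remark 4.3 shows that pointwise finiteness would not suffice. That paper also assumes a bounded transition density and imposes H2 at earlier times. We need neither.

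**Theorem 4.1** *Let $p\ge2$ and assume H0 and H1. There is a constant $c_t$, independent of $N$ and $\phi$, such that for every $N\ge1$ and every $\phi$ satisfying H2,*

$$\|(\pi^N_{t|t}-\pi_{t|t},\phi)\|_p\le\frac{c_tB}{\sqrt N},\qquad B=\left(\frac{\|\rho_t|\phi|^p\|}{\gamma_t}\right)^{1/p}.\tag{6}$$

*In particular, (1) holds for all $N\ge1$ and $1\le r\le2$, with $C_{t|t}=(c_tB)^p$.*

**Proof.** The last assertion follows from (6), because $\|\phi\|_{t,p}\ge1$ and $p-p/r\le p/2$. We prove (6) by induction, dropping the index $t$ from $\rho_t,\gamma_t,z_t,R_t$.

**1: Initialization.** There is a constant $a$ such that, for all $N$ and all bounded $f$,

$$\|(\pi^N_{t-1|t-1}-\pi_{t-1|t-1},f)\|_p\le a\|f\|/\sqrt N.\tag{7}$$

For $t=1$ this is Lemma 4.1, with $a=b_p$. For $t>1$ it follows from (6) at time $t-1$, with $a=c_{t-1}(\|\rho_{t-1}\|/\gamma_{t-1})^{1/p}$.

**2: Prediction.** For bounded $f$, let $D(f)=(\bar\pi^N_{t|t-1}-\pi_{t|t-1},f)$ be the error of the first cloud. By (2),

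$$D(f)=\big[(\bar\pi^N_{t|t-1},f)-(\pi^N_{t-1|t-1},Kf)\big]+(\pi^N_{t-1|t-1}-\pi_{t-1|t-1},Kf).\tag{8}$$

Apply Lemma 4.1 and (3) to the first term, and (7) to the second. Since $\|Kf\|\le\|f\|$,

$$\|D(f)\|_p\le(b_p+a)\|f\|/\sqrt N.\tag{9}$$

Rejection means that $D(\rho)<-(z-\gamma)$, so the indicator of $R$ satisfies

$$I_R\le|D(\rho)|/(z-\gamma).\tag{10}$$

**3: Update.** We have $\rho|\phi|^p\le\gamma B^p$ everywhere. The denominators defining $\tilde\pi^N_{t|t}$ and $\pi_{t|t}$ are at least $\gamma$, by (4) and H0. Hence, whichever cloud is kept,

$$(\tilde\pi^N_{t|t},|\phi|^p)\le B^p,\qquad(\pi_{t|t},|\phi|^p)\le B^p.\tag{11}$$

Put $m=(\pi_{t|t},\phi)$ and $U=(\tilde\pi^N_{t|t},\phi)-m$. By (11) and Jensen's inequality, $|m|\le B$ and $|U|\le2B$.

Let $h=\rho\,(\phi-m)$, so that $(\pi_{t|t-1},h)=0$ by (2). Since $\gamma<z\le\|\rho\|$, we have $(\rho|\phi|)^p\le\|\rho\|^{p-1}\gamma B^p\le(\|\rho\|B)^p$. Thus $h$ is bounded, with $\|h\|\le2\|\rho\|B$.

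Outside $R$ the first cloud is kept, so $U=D(h)/(\bar\pi^N_{t|t-1},\rho)$ with denominator at least $\gamma$. On $R$ we use $|U|\le2B$. Therefore

$$|U|\le|D(h)|/\gamma+2B\,I_R.\tag{12}$$

By (9) and (10),

$$\|U\|_p\le\frac{\tilde c_tB}{\sqrt N},\qquad\tilde c_t=2\|\rho\|\Big(\frac1\gamma+\frac1{z-\gamma}\Big)(b_p+a).$$

**4: Resampling.** Put $V=(\pi^N_{t|t}-\tilde\pi^N_{t|t},\phi)$. Lemma 4.1 and (11) give

$$\|V\|_p\le\frac{b_p}{\sqrt N}\big[E(\tilde\pi^N_{t|t},|\phi|^p)\big]^{1/p}\le\frac{b_pB}{\sqrt N}.\tag{13}$$

The total error is $U+V$, so (6) holds with $c_t=\tilde c_t+b_p$. □

**Remark 4.2** Conditioning on (4) generally destroys the conditional independence of the particles. The proof is unaffected, because Lemma 4.1 is applied only to the draws in steps (0), (1a) and (3).

The almost sure convergence in [7, Theorem 4.4] follows at once.

**Corollary 4.1** *If H0–H2 hold with $p>2$, then $(\pi^N_{t|t},\phi)\to(\pi_{t|t},\phi)$ almost surely.*

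**Proof.** By (6), $\sum_N|(\pi^N_{t|t}-\pi_{t|t},\phi)|^p$ has finite expectation. □

### 4.3 Dependence of the Constant on the Function

The proof of [7, Theorem 4.3] is now complete. As in [7], where $\|\rho\phi\|$ and $\|\rho\phi^p\|$ enter through equations (50) and (51), the constant $C_{t|t}$ depends on $\phi$. The inequalities above also let us remove this dependence for large $N$. Put

$$\kappa_t=\|\rho_t\|/\gamma_t,\qquad d_0=b_p,\qquad d_t=2\kappa_t(b_p+d_{t-1})+b_p\kappa_t^{1/p}.$$

**Theorem 4.2** *If H0–H2 hold with $p\ge2$, then*

$$\limsup_{N\to\infty}\sqrt N\,\|(\pi^N_{t|t}-\pi_{t|t},\phi)\|_p\le d_t\,(\pi_{t|t},|\phi|^p)^{1/p}.\tag{14}$$

*Consequently, for each such $\phi$ and all sufficiently large $N$, (1) holds with $C_{t|t}=(2d_t)^p$.*

**Proof.** Keep the previous notation, and write $L(Z)=\limsup_N\sqrt N\|Z\|_p$ and $\sigma=(\pi_{t|t},|\phi|^p)^{1/p}$. By induction, starting from Lemma 4.1, we may assume (14) at time $t-1$ for bounded functions.

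By (7), $E(\pi^N_{t-1|t-1},K|h|^p)\to(\pi_{t|t-1},|h|^p)$, and this limit satisfies

$$(\pi_{t|t-1},|h|^p)\le\|\rho\|^{p-1}z\,(\pi_{t|t},|\phi-m|^p)\le(2\|\rho\|\sigma)^p.$$

In (8) with $f=h$, apply Lemma 4.1 to the first term. To the second, apply the induction hypothesis and $|Kh|^p\le K|h|^p$. This gives $L(D(h))\le2\|\rho\|(b_p+d_{t-1})\sigma$. Proposition 3.1 gives $L(I_R)=0$, so (12) yields $L(U)\le2\kappa_t(b_p+d_{t-1})\sigma$.

Next, use (11) on $R$, and apply (9) to the bounded function $\rho|\phi|^p$:

$$E(\tilde\pi^N_{t|t},|\phi|^p)\le\frac{E(\bar\pi^N_{t|t-1},\rho|\phi|^p)}\gamma+B^pP(R)\longrightarrow\frac{z\sigma^p}\gamma\le\kappa_t\sigma^p.$$

Hence $L(V)\le b_p\kappa_t^{1/p}\sigma$ by (13). Adding the two bounds proves (14). The last assertion follows from $d_t\sigma<2d_t\|\phi\|_{t,p}$. □

**Remark 4.3** Two examples with $t=1$ show the limits of these statements.

(i) *Pointwise finiteness cannot replace H1.* Let $\pi_0$ and every $K(\cdot|x)$ be uniform on $(0,1)$. On this interval let $\rho_1(x)=\frac13x^{-2/3}$ and $\phi=I_{(1/8,1)}$, so that $z_1=1$ and $(\pi_{1|1},\phi)=1/2$. With probability of order $N^{-1/2}$, the first cloud contains a particle below $(18N)^{-3/2}$, where $\rho_1\ge6N$. The cloud is then kept, and $(\tilde\pi^N_{1|1},\phi)\le2/9$ because $\rho_1\phi\le4/3$. By Jensen's inequality for the resampling step, the left side of (1) is at least a constant times $N^{-1/2}$. Thus (1) fails for $r=2$.

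(ii) *Pointwise finiteness cannot replace H2, and the size of $N$ required in Theorem 4.2 must depend on $\phi$.* Let $\pi_0$ have density $2^{-k}$ on $J_k=[k,k+1)$, $k\ge1$. From $J_k$, let the chain move to a uniform point of $-J_k$ with probability $2^{-k^2}$, and to a uniform point of $J_k$ otherwise. Take $\rho_1=I_{(-\infty,0)}$ and

$$\phi_k=(z_12^{k^2})^{1/p}I_{-J_k},\qquad\phi=\sum_k\phi_k.$$

Then $\|\phi_k\|_{1,p}=\|\phi\|_{1,p}=1$. With probability $2^{-kN}$ all initial particles lie in $J_k$. On that event step (1b) stops almost surely, and all resampled particles lie in $-J_k$. For large $k$, the left side of (1), for either $\phi_k$ or $\phi$, is therefore at least

$$2^{-kN}\big((z_12^{k^2})^{1/p}-1\big)^p,$$

which tends to infinity with $k$. So the everywhere finite function $\phi$ has infinite $L^p$ error for every $N$. Moreover, at no fixed $N$ does a single constant in (1) serve all the bounded functions $\phi_k$.

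## 5 Conclusions

The $L^p$ bound of Hu, Schön and Ljung follows from the ordinary induction for bounded functions and two pathwise inequalities. Inequality (11) replaces the induction for moments, and inequality (12) replaces the analysis of the regenerated particles. The resulting bound holds for every $N$, and for any rule that keeps an acceptable first cloud and otherwise substitutes an acceptable one.
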